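# Integration of subdifferentials and Morrey's quasiconvex envelope

Claude

*Autonomous unpublished manuscript*

**Abstract** Rockafellar's integration formula is extended to the vectorial calculus of variations. For a lower semicontinuous integrand of growth $p>1$ with coercive stress, the quasiconvex envelope is recovered from the subgradients on the contact set and the values at the contact points that carry one fixed subgradient. If these points are finitely many, as they are for almost every subgradient of a $C^2$ integrand, we identify the exact number of constants of integration. One constant suffices for several usual classes of integrands. In contrast with the scalar case, it does not always suffice: we give a nonsmooth counterexample on $3\times3$ matrices.

**Key words** Subdifferential, integration, quasiconvex envelope, rank-one convexity, stress–strain relation.

**AMS subject classification** *Primary* 49J45, 49J52; *Secondary* 47H05, 74N15.

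**Abbreviated title** Quasiconvex integration

## 1 Introduction

To integrate a multivalued operator is to find a function whose subdifferential contains it. For the Fenchel subdifferential, Rockafellar [17] does this by summing along finite chains. Benoist and Daniilidis [4] applied his formula to the Fenchel subdifferential of a nonconvex lower semicontinuous (lsc) function on $\mathbb R^d$. They proved that it returns the closed convex hull when the function is epi-pointed.

The Fenchel subdifferential is empty outside the set where the function touches its hull, and this set may be disconnected or even discrete. Their theorem thus says that the slopes on the contact set fix the relative heights of all its pieces. It has since been extended to infinite dimensions [5], [7], [8], always for the convex hull.

For an energy $\int f(\nabla y)$ with $y:\mathbb R^n\to\mathbb R^m$, the relaxed integrand is instead the quasiconvex envelope $Qf$ in the sense of Morrey [9]. The matrices where $Qf=f$ are the *stable states* of the material, and the derivative of $f$ at these matrices is its stable *stress–strain relation*. This leads to the following question:

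($\mathcal Q$) Can $Qf$ be obtained by integrating the stable stress–strain relation, and how many constants of integration are needed?

The scalar proofs use affine supports and conjugation, and neither is available here. Moreover, quasiconvexity is not a local property in general [16], and two locally stable states under the same stress need not satisfy Maxwell's rule [2].

We answer ($\mathcal Q$) for lsc integrands of growth $p>1$ with coercive stress (Definition 6).

* A formula with *branching* chains returns $Qf$, once $f$ is given at the stable states of one stress, chosen arbitrarily (Theorem 9).
* Suppose that some stress has finitely many stable states, which is automatic for $f\in C^2$. Then there are disjoint closed sets $M_1,\dots,M_k$ such that the formula returns $Qf$ if and only if its compact set of base points meets each $M_j$ (Theorem 11).
* One constant suffices for quadratic wells with equal moduli, bounded unstable regions, differentiable membrane energies and certain twinned wells (Corollary 12).
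* On $\mathbb R^{3\times3}$ there are locally Lipschitz integrands with the same stable stress–strain relation whose envelopes do not differ by a constant (Theorem 5).

Our growth assumption is stronger than epi-pointedness. We do not decide whether several constants can be needed for a smooth integrand.

We know of no earlier integration theorem for $Qf$. The closest works concern its derivative [3], conditions satisfied by stable states [13], [14], and stress–strain relations as primary data [6]. The theorem of [11] deals with functions having convex sublevel sets, an unrelated meaning of the word quasiconvex.

Section 2 defines the integral and gives the counterexample. Section 3 contains the main theorems, and Section 4 the cases with a single constant.

## 2 Quasiconvex integration

We equip $\mathbb M=\mathbb R^{m\times n}$ with the Euclidean product $\langle\cdot,\cdot\rangle$, fix $p>1$ and set $\Omega=(0,1)^n$. "Rank one" includes the zero matrix. A continuous function $v:\mathbb M\to\mathbb R$ is *quasiconvex* if
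$$v(A)\le\int_\Omega v(A+\nabla\varphi)\qquad\text{for all }A\in\mathbb M,\ \varphi\in W_0^{1,\infty}(\Omega;\mathbb R^m).$$
Such a function is *rank-one convex*, that is, convex along rank-one lines. Finite rank-one convex functions are locally Lipschitz, and linear combinations of minors satisfy the above inequality with equality [9].

A *splitting* of $A$ is a finitely supported probability measure with barycenter $A$, of one of two types:

* $\lambda\delta_B+(1-\lambda)\delta_C$, with $B-C$ of rank one;
* the distribution of $A+\nabla\varphi$, with $\varphi$ piecewise affine and zero on $\partial\Omega$.

By approximation, a finite function is quasiconvex exactly when it satisfies Jensen's inequality for all splittings.

For a rank-one convex $v$ we put
$$\partial v(A)=\{P\in\mathbb M:\ v(A+H)\ge v(A)+\langle P,H\rangle\ \text{ for all }H\text{ of rank one}\}.\tag1$$
We call $P$ an *upper tangent* of $v$ at $A$ if $v(A+H)\le v(A)+\langle P,H\rangle+o(|H|)$ as $H\to0$ in $\mathbb M$. The following lemma uses ideas of [15] for (i) and of [3] for (ii) and (iii).

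**Lemma 1** *Let $v:\mathbb M\to\mathbb R$ be rank-one convex.*

*(i) The operator $\partial v$ is locally bounded, has closed graph, and has nonempty convex values.*

*(ii) If $P$ is an upper tangent at $A$, then $\partial v(A)=\{P\}$.*

*(iii) Suppose that $v$ is affine on a rank-one segment $[A,B]$, with upper tangents $P,R$ at $A,B$. Then, for $\lambda\in[0,1]$, $\lambda P+(1-\lambda)R$ is an upper tangent at $\lambda A+(1-\lambda)B$.*

**Proof** In (i) only nonemptiness needs an argument. The function
$$d(X)=\limsup_{t\downarrow0}t^{-1}(v(A+tX)-v(A))$$
is Lipschitz, positively homogeneous and rank-one convex. For $H$ of rank one, it follows that
$$d(X+H)-d(X)\le\lim_{s\to\infty}s^{-1}(d(X+sH)-d(X))=d(H).$$
Let $\sigma(X)$ be the infimum of $\sum d(H_i)$ over all finite decompositions $X=\sum H_i$ into rank-one matrices. Then $\sigma\ge d$, so $\sigma$ is finite and sublinear. A linear minorant $P$ of $\sigma$ satisfies $\langle P,H\rangle\le d(H)\le v(A+H)-v(A)$ for $H$ of rank one.

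For (ii), any $R\in\partial v(A)$ satisfies $\langle R-P,H\rangle\le0$ for all $H$ of rank one, so $R=P$. For (iii), use the convexity of $v$ on $[A+H,B+H]$. □

From now on $f:\mathbb M\to\mathbb R$ is lsc and, for some $c,C>0$,
$$c|A|^p-C\le f(A)\le C(1+|A|^p).\tag2$$
Its greatest quasiconvex minorant $Qf$ satisfies the same bounds.

**Definition 2** *The quasiconvex subdifferential of $f$ is given by $\partial_{qc}f(A)=\partial(Qf)(A)$ if $Qf(A)=f(A)$, and by $\partial_{qc}f(A)=\emptyset$ otherwise.*

Its domain is the closed set of stable states. If $f$ is differentiable at a stable state $A$, then $\partial_{qc}f(A)=\{Df(A)\}$. If $\min\{m,n\}=1$, then $\partial_{qc}f$ is the Fenchel subdifferential.

Let $T:\mathbb M\rightrightarrows\mathbb M$ be any operator. An *antiderivative* of $T$ is a quasiconvex function $v$ such that $T\subseteq\partial v$ and $v\le C_v(1+|\cdot|^p)$ for some $C_v$.

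A *branching chain* from $A$ is recorded by a pair $(\mu,\omega)$, consisting of its final distribution and its work. The sets $\mathcal C(A)$ of these pairs are generated by finitely many applications of three rules:

1. $(\delta_A,0)\in\mathcal C(A)$.
2. If $P\in T(A)$, $B-A$ has rank one and $(\mu,\omega)\in\mathcal C(B)$, then $(\mu,\omega+\langle P,A-B\rangle)\in\mathcal C(A)$.
3. If $\sum\lambda_i\delta_{A_i}$ is a splitting of $A$ and $(\mu_i,\omega_i)\in\mathcal C(A_i)$, then $\sum\lambda_i(\mu_i,\omega_i)\in\mathcal C(A)$.

In the scalar case, the first two rules produce Rockafellar's sums with the opposite sign. For $\rho:\mathbb M\to\mathbb R$ we set
$$I_\rho(A)=\inf\Big\{\omega+\int\rho\,d\mu:\ (\mu,\omega)\in\mathcal C(A)\Big\}.$$

**Proposition 3** *Every quasiconvex $v\le\rho$ with $T\subseteq\partial v$ satisfies $v\le I_\rho$. Either $I_\rho\equiv-\infty$, or $I_\rho$ is itself such a function.*

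**Proof** Induction on the rules gives $v(A)\le\omega+\int v\,d\mu$ for $(\mu,\omega)\in\mathcal C(A)$, which proves the first assertion.

The rules also give $I_\rho\le\rho$, the inequality $I_\rho(A)\le I_\rho(B)+\langle P,A-B\rangle$ in the situation of rule 2, and Jensen's inequality for all splittings. If $I_\rho(A)=-\infty$ and $H$ has rank one, splitting $A+H$ into $A$ and $A+2H$ shows that $I_\rho(A+H)=-\infty$. Hence $I_\rho$ is either identically $-\infty$ or finite everywhere. □

In particular, $T$ has an antiderivative if and only if, for some $L$,
$$\omega+L\int(|X|+|X|^p)\,d\mu(X)\ge0\qquad\text{for all }(\mu,\omega)\in\mathcal C(0).$$
This condition takes the place of cyclic monotonicity.

Now let $T=\partial_{qc}f$. A *base* is a nonempty compact set $S\subseteq\operatorname{dom}T$. The *quasiconvex integral* with base $S$ is
$$\widehat f_S=\sup_{L>0}I_{\rho_L},\qquad \rho_L(X)=\min_{B\in S}\big\{f(B)+L(|X-B|+|X-B|^p)\big\}.\tag3$$
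It depends only on $T$ and on the values of $f$ on $S$, which are the constants of integration.

An antiderivative $v$ with $v\le f$ on $S$ satisfies $v\le\rho_L$ for large $L$, by local Lipschitz continuity and growth. The function $Qf$ is such an antiderivative. Proposition 3 therefore gives
$$\widehat f_S=\sup\{v:\ v\text{ is an antiderivative of }T,\ v\le f\text{ on }S\}\ \ge\ Qf.\tag4$$

We next show that a single constant may be insufficient, whatever formula is used. The construction needs a truncated determinant, obtained in the manner of [18].

**Lemma 4** *There is a quasiconvex $\Delta:\mathbb R^{3\times3}\to\mathbb R$ such that $|\Delta(A)|\le C(1+|A|^2)$ for some $C$, and $\Delta(A)=\det A$ for $|A|\le2$.*

**Proof** We use Lipschitz truncation [1] in the following form. There is $c_1$ such that, for every $\varphi\in W_0^{1,\infty}(\Omega;\mathbb R^3)$ and $\lambda>0$, some $\tilde\varphi$ in the same space satisfies
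$$|\nabla\tilde\varphi|\le c_1\lambda,\qquad|\{\varphi\ne\tilde\varphi\}|\le\frac{c_1}\lambda\int_{\{|\nabla\varphi|>\lambda\}}|\nabla\varphi|.$$
Take $\lambda=7$. Let $h$ be smooth, compactly supported and equal to $\det$ on $\{|A|\le4+7c_1\}$. There is $C_1$ such that
$$\int_\Omega h(A+\nabla\varphi)-h(A)\ge-C_1\int_{\Omega'}|\nabla\varphi|^2,\tag5$$
where $\Omega'=\Omega$ if $|A|>4$, and $\Omega'=\{|\nabla\varphi|>7\}$ if $|A|\le4$. In the first case this is Taylor's formula, since $\int\nabla\varphi=0$. In the second case $\int h(A+\nabla\tilde\varphi)=\det A=h(A)$, and replacing $\tilde\varphi$ by $\varphi$ changes the integral by at most $2\|h\|_\infty|\{\varphi\ne\tilde\varphi\}|$.

The convex $C^{1,1}$ function $\psi(A)=(|A|-2)_+^2$ has Hessian at least $\frac23\mathrm{Id}$ outside the ball of radius $3$. If $|A|>4$ or $|H|>7$, at least one seventh of the segment $[A,A+H]$ lies outside this ball. In both cases
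$$\psi(A+H)-\psi(A)-\langle D\psi(A),H\rangle\ge c_2|H|^2$$
with an absolute constant $c_2>0$. By (5), the function $\Delta=h+(C_1/c_2)\psi$ is quasiconvex. □

For $A\in\mathbb R^{3\times3}$, let $x\in\mathbb R^3$ be its diagonal and $A'$ its off-diagonal part. Put $Z_0=\mathbb Z^3$ and $Z_1=\mathbb Z^3+(\frac12,\frac12,\frac12)$, and let $d_j(x)$ be the $\ell^1$-distance from $x$ to $Z_j$. Let $\Gamma$ be the set of diagonal matrices with entries in $[-1,1]$.

**Theorem 5** *There are $N,\theta_0>0$ such that, for $|\theta|\le\theta_0$, the integrands*
$$f_\theta(A)=|A|^2+\min\{Nd_0(x),\ \theta+Nd_1(x)\}$$
*all have the same quasiconvex subdifferential, namely*
$$\partial_{qc}f_\theta(A)=\begin{cases}2A+\Gamma&\text{if }x\in Z_0\cup Z_1,\\ \emptyset&\text{otherwise.}\end{cases}\tag6$$
*However, $Qf_\theta-Qf_0$ equals $0$ when $x\in Z_0$ and $\theta$ when $x\in Z_1$.*

**Proof** *A minorant at the origin.* Let $E(A)=\sum_{i<j}(A_{ii}A_{jj}-A_{ij}A_{ji})$. For $0<\varepsilon\le1$ the function
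$$\phi(A)=\operatorname{tr}A-(1+\varepsilon)E(A)+4\varepsilon\Delta(A)$$
is quasiconvex, with $\phi(0)=0$ and $D\phi(0)=\mathrm{Id}$. Set $G(A)=|A|^2-\phi(A)$ and
$$q(x)=\tfrac12\big(|x|^2+(x_1+x_2+x_3-1)^2-1\big),\qquad r(x)=\sum_{i<j}x_ix_j-4x_1x_2x_3.$$
Since $\sum_{i<j}A_{ij}A_{ji}\le\frac12|A'|^2$, we have
$$G(A)\ge q(x)+\tfrac12|A'|^2+\varepsilon\big(E(A)-4\Delta(A)\big).$$
The first two terms on the right add up to at least $\frac12(|A|^2-1)$. For $|A|\le2$ we have $E-4\Delta=r(x)+O(|A'|^2)$. Thus, for small $\varepsilon$,
$$G(A)\ge1\ \text{ if }|A|\ge2,\qquad G(A)\ge q(x)+\varepsilon r(x)\ \text{ if }|A|\le2.\tag7$$

On $Z_0$ the function $q$ is nonnegative. It vanishes there only at the origin and at the three basis vectors, where $r=0$.

On $Z_1$ we have $|x|^2\ge\frac34$ and $(x_1+x_2+x_3-1)^2\ge\frac14$, so again $q\ge0$. Equality holds only at $(\frac12,\frac12,\frac12)$ and at the permutations of $(\frac12,\frac12,-\frac12)$, where $r=\frac14$.

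We can therefore fix $\varepsilon$ so small that, within the ball $|x|\le3$, the function $q+\varepsilon r$ is nonnegative on $Z_0$ and at least $\theta_0:=\varepsilon/4$ on $Z_1$. Let $N\ge2$ be a Lipschitz constant for $q+\varepsilon r$ on this ball. If $|x|\le2$, the nearest points of $Z_0$ and $Z_1$ lie in the ball. By (7),
$$G\ge-Nd_0\quad\text{and}\quad G\ge\theta_0-Nd_1\quad\text{everywhere.}$$
Hence $\phi\le f_\theta$ for $|\theta|\le\theta_0$, with equality at $0$. So $0$ is stable and $\mathrm{Id}\in\partial_{qc}f_\theta(0)$. Changing the sign of a row preserves both $f_\theta$ and quasiconvexity. By convexity of the subdifferential, $\Gamma\subseteq\partial_{qc}f_\theta(0)$.

*An upper bound.* The function $Qf_\theta$ is convex in each diagonal entry. If $\tau$ is the fractional part of $t$, linear interpolation of $t^2$ between consecutive integers exceeds $t^2$ by $\tau(1-\tau)\le\min\{\tau,1-\tau\}$. Interpolating from $Z_0$, and likewise from $Z_1$, gives
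$$Qf_\theta(A)\le|A|^2+\min\{d_0(x),\ \theta+d_1(x)\}.\tag8$$
Since $N>1$, no matrix with $x\notin Z_0\cup Z_1$ is stable. Testing (1) with $H=\pm t\,e_i\otimes e_j$ and letting $t\downarrow0$, we also obtain from (8) that $\partial_{qc}f_\theta(0)\subseteq\Gamma$.

*Translation.* If the diagonal of $A$ belongs to $Z_j$, then
$$f_\theta(A+H)=f_\theta(A)+2\langle A,H\rangle+f_{(-1)^j\theta}(H).$$
This proves (6). The last assertion follows because $Qf_\theta=f_\theta$ at the stable states. □

## 3 Integrands with coercive stress

We now determine which constants are needed. We write $T=\partial_{qc}f$ and $u=Qf$. The set $T^{-1}(P)$ of stable states of stress $P$ is called a *fiber*.

**Definition 6** *An lsc function $f$ is called standard if, for some $c,C>0$, it satisfies (2) and*
$$|P|\ge c|A|^{p-1}-C\qquad\text{whenever }P\in T(A).\tag9$$

In the scalar case (9) follows from (2), since $\langle P,A\rangle\ge f(A)-f(0)$. For differentiable $f$ it follows from the usual condition $\langle Df(A),A\rangle\ge c|A|^p-C$. The integrands of Theorem 5 are standard with $p=2$.

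The fibers of a standard function are compact, by (9) and Lemma 1(i). We shall study the set
$$\mathcal W=\{v-u:\ v\text{ is an antiderivative of }T\}.$$

The next lemma replaces conjugation. Comparing one function with a smaller multiple of another is a familiar device for eikonal equations and for determination by slopes; see [10].

**Lemma 7** *Let $f$ be standard, $w\in\mathcal W$ and $s\ge0$. Suppose that $g_s=u-sw$ is superlinear, that is, $g_s(A)/|A|\to\infty$ as $|A|\to\infty$. Then:*

*(i) for every $P$, the function $g_s-\langle P,\cdot\rangle$ has a global minimizer in $T^{-1}(P)$;*

*(ii) $\liminf_{|B|\to\infty}g_s(B)/|B|^p\ge2^{-p-1}c$, where $c$ is the constant in (9).*

**Proof** (i) Write $w=v-u$, let $\alpha=\min(g_s-\langle P,\cdot\rangle)$, and consider the quasiconvex function
$$\phi=\frac{sv+\langle P,\cdot\rangle+\alpha}{1+s}.$$
The difference $u-\phi=(g_s-\langle P,\cdot\rangle-\alpha)/(1+s)$ is coercive and has minimum $0$. Hence the lsc function $f-\phi$ attains a minimum $\delta\ge0$ at some $A$.

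Since $\phi+\delta$ is a quasiconvex minorant of $f$, it lies below $u$, and so $\delta=0$. Thus $\phi(A)=u(A)=f(A)$. In particular, $A$ is stable, it minimizes $g_s-\langle P,\cdot\rangle$, and $\partial\phi(A)\subseteq T(A)$.

On the other hand, $T(A)\subseteq\partial v(A)$. Consequently the contraction
$$R\longmapsto\frac{sR+P}{1+s}$$
maps the nonempty closed set $T(A)$ into itself. Its fixed point $P$ therefore belongs to $T(A)$.

(ii) Let $\kappa=2^{-p}c$, and let $B$ be so large that $\kappa|B|^{p-1}\ge C$. Apply (i) with $P=\kappa|B|^{p-2}B$. By (9), the minimizer $A$ satisfies $c|A|^{p-1}\le2\kappa|B|^{p-1}$, which means $|A|\le|B|/2$. Hence
$$g_s(B)\ge g_s(A)+\langle P,B-A\rangle\ge\min g_s+\tfrac\kappa2|B|^p.\qquad\square$$

The bound in (ii) does not depend on $s$. This lets us send $s$ to infinity, although $w$ is not known in advance to be bounded above.

**Proposition 8** *Let $f$ be standard. Every $w\in\mathcal W$ attains its supremum over $\mathbb M$, and it attains it on every fiber.*

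**Proof** We have $w\le C'(1+|\cdot|^p)$ for some $C'>0$. If $g_s$ is superlinear, Lemma 7(ii) shows that $g_{s+t}=g_s-tw$ is superlinear for $0\le t\le2^{-p-2}c/C'$. Starting from $g_0=u$, we conclude that $g_s$ is superlinear for every $s\ge0$.

By Lemma 7(i), each fiber $T^{-1}(P)$ is nonempty, and for every $B$,
$$u(B)-\langle P,B\rangle-sw(B)\ \ge\ \min_{\mathbb M}\big(u-\langle P,\cdot\rangle\big)-s\max_{T^{-1}(P)}w.$$
Dividing by $s$ and letting $s\to\infty$ gives $w(B)\le\max_{T^{-1}(P)}w$. □

The integration theorem follows.

**Theorem 9** *If $f$ is standard and $S$ is any fiber of $\partial_{qc}f$, then $\widehat f_S=Qf$.*

**Proof** Let $v$ be an antiderivative with $v\le f=u$ on $S$. By Proposition 8, $v\le u$ everywhere. Now apply (4). □

**Corollary 10** *Let $f,g$ be standard, with $\partial_{qc}f=\partial_{qc}g$. Then, for every fiber $S$,*
$$\min_S(g-f)\le Qg-Qf\le\max_S(g-f)\qquad\text{on }\mathbb M.$$

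**Proof** Both $Qf$ and $Qg$ are antiderivatives of the common operator. Apply Proposition 8 to $f$, and then to $g$. □

Suppose that a standard $f$ is the minimum of finitely many $C^2$ functions $f_i$. By Lemma 1(ii), $T^{-1}(P)\subseteq\bigcup_i(Df_i)^{-1}(P)$. By Sard's theorem, this union is closed and discrete for almost every $P$. Hence almost every fiber is finite. So finitely many numbers, together with $T$, determine $Qf$, even if the stable set has infinitely many components.

The next theorem describes all the bases for which the formula is valid. Its sets $M_j$ play a role similar to that of the static classes of the Aubry set in Hamilton–Jacobi theory [12].

**Theorem 11** *Let $f$ be standard and suppose that some fiber is finite. There are finitely many disjoint closed sets $M_1,\dots,M_k\subseteq\mathbb M$ with the following properties.*

*(i) Each $M_j$ meets every fiber. In particular, no fiber has fewer than $k$ points.*

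*(ii) Each $w\in\mathcal W$ has a constant value $c_j(w)$ on $M_j$, and $\sup w=\max_jc_j(w)$.*

*(iii) The vectors $(c_1(w),\dots,c_k(w))$, $w\in\mathcal W$, fill a convex neighborhood of $0$ in $\mathbb R^k$.*

*(iv) A base $S$ satisfies $\widehat f_S=Qf$ if and only if it meets every $M_j$.*

*Thus $k$ is the least number of base points for which (3) returns $Qf$.*

**Proof** By (1), the set $\mathcal W$ is convex and is stable under finite maxima and addition of constants. It also contains $0$.

Call $M(w)=\operatorname{argmax}w$, for $w\in\mathcal W$, a *peak set*. By Proposition 8, peak sets are closed and meet every fiber.

We claim that a nonempty intersection of peak sets is a peak set. By the Lindelöf property, it can be written as $\bigcap_{i\ge1}M(w_i)$, and we may assume that $\max w_i=0$. Choose $\lambda_i>0$ so small that $\sum\lambda_i\le1$ and $w=\sum\lambda_iw_i$ converges locally uniformly. Then $u+w$ is a locally uniform limit of antiderivatives and lies below $u$. Hence $w\in\mathcal W$, and $M(w)$ is the given intersection.

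Let $F$ be a finite fiber. By the claim, each $A\in F$ lies in a smallest peak set $M_A$. Every peak set meets $F$, and so contains some $M_A$. Let $M_1,\dots,M_k$ be the minimal members of the finite family $\{M_A:A\in F\}$. Then every peak set contains some $M_j$, and the claim shows that the $M_j$ are disjoint. This proves (i).

Write $M_j=M(w_j)$ with $\max w_j=0$, and choose $A_j\in M_j$. Note that $w_j(A_i)<0$ for $i\ne j$.

For (ii), fix $j$ and $w\in\mathcal W$. For small $t>0$, the function $w'=(1-t)w_j+tw$ satisfies $w'(A_i)<w'(A_j)$ for all $i\ne j$. The peak set $M(w')$ contains some $M_i$, which can only be $M_j$. Thus $w'$, and hence $w$, is constant on $M_j$. Since $M(w)$ contains some $M_i$, we also have $\sup w=\max_ic_i(w)$.

For (iii), if $\eta>0$ is small, then $\max\{w_j+\eta,0\}\in\mathcal W$ has the vector of constants $\eta e_j$. The convex hull of these $k$ vectors, translated by all multiples of $(1,\dots,1)$, is a neighborhood of $0$.

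For (iv), suppose that $S$ meets every $M_j$. By (ii), any $w\in\mathcal W$ with $w\le0$ on $S$ is nonpositive everywhere, so (4) gives $\widehat f_S=u$. If instead $S$ misses $M_j$, then $w_j-\max_Sw_j$ is nonpositive on $S$ and positive on $M_j$. By (4), $\widehat f_S>u$ on $M_j$. □

**Remark** The operator (6) has finite fibers, and $k\ge2$ for $f_0$. More generally, consider $\sum_{i=1}^{\ell}f_{\theta_i}(A_i)$ on $\mathbb R^{3\ell\times3}$, where the $A_i$ are blocks of three rows. Relaxing one block at a time shows that its envelope is $\sum Qf_{\theta_i}(A_i)$. Its subdifferential is the product of the operators (6). The choices $\theta_i=\pm\theta_0$ therefore give $2^\ell$ peak sets for $\sum f_0(A_i)$, no two of which share a stable state. Hence $k\ge2^\ell$ for this integrand.

## 4 One constant of integration

Although $Qf$ is rarely known explicitly, one can often check that a single constant is enough.

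**Corollary 12** *Let $f$ be standard and satisfy one of the following conditions.*

*(a) In some fiber, any two points are joined by a finite sequence of points of that fiber with rank-one differences.*

*(b) $f(A)=\min_i\{\frac12\langle\mathbb C(A-U_i),A-U_i\rangle+\gamma_i\}$, for finitely many distinct matrices $U_i$, real numbers $\gamma_i$, and one symmetric positive definite operator $\mathbb C$.*

*(c) The set $\{Qf<f\}$ is bounded.*

*(d) $f$ is differentiable and $f(RA)=f(A)$ for all $R\in O(m)$.*

*(e) $m=n$, $f$ is a minimum of finitely many $C^2$ functions, and $f(RA)=f(A)$ for all $R\in SO(n)$. Moreover, $T^{-1}(0)$ is a finite union of wells $SO(n)U_i$, and the graph that joins two wells when they contain matrices with rank-one difference is connected.*

*Then $\widehat f_{\{A_0\}}=Qf$ for some stable state $A_0$. Furthermore, $Qg-Qf$ is constant for every standard $g$ with $\partial_{qc}g=\partial_{qc}f$.*

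**Proof** By (4), Proposition 8 and Corollary 10, it suffices to find a fiber on which every $w=v-u\in\mathcal W$ is constant.

(a) If $A,B\in T^{-1}(P)$ and $B-A$ has rank one, then (1) gives $v(B)-v(A)=\langle P,B-A\rangle$. The same holds for $u$.

(b) Let $A\in T^{-1}(P)$, and let $i$ attain the minimum at $A$. Lemma 1(ii) gives $A=U_i+\mathbb C^{-1}P$. Comparing the $i$-th and $j$-th terms at $A$ shows that $\langle P,U_j-U_i\rangle$ is bounded above independently of $P$. Take $P=tP_0$, where the numbers $\langle P_0,U_j\rangle$ are distinct and $t$ is large. Then only one index $i$ is possible, so the fiber is a single point.

(c) By (a) we may assume that $mn\ge2$. Outside some ball, $Dv=Du$ almost everywhere, so $w$ is constant there. Since $T$ is bounded on that ball, some fiber lies outside it.

(d) The function $u$ has the same invariance as $f$. Call a matrix *flat* if $0$ is an upper tangent of $u$ there. By Lemma 1(ii), a flat matrix minimizes $u$ on every rank-one line through it.

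Let $A\in T^{-1}(0)$, and let $A^i$ be $A$ with its first $i$ rows replaced by zero. The matrix $A^0=A$ is flat. If $A^{i-1}$ is flat, so is the matrix obtained by changing the sign of its $i$-th row. Then $u$ is constant on the rank-one segment between the two, and its midpoint $A^i$ is flat by Lemma 1(iii). Thus $A=A^0,\dots,A^m=0$ are all flat and have the same value of $u$.

Suppose that $A^i\in M(w)$. Then $v\le u+w(A^i)$ with equality at $A^i$, so $0$ is an upper tangent of $v$ there and $0\in\partial v(A^i)$. It follows that $w$ is no smaller at the neighbors of $A^i$ in the sequence, so they also belong to $M(w)$. Since $M(w)$ meets $T^{-1}(0)$, it contains $0$, and hence all of $T^{-1}(0)$.

(e) Theorem 11 applies. Left multiplication by a rotation preserves $\mathcal W$, so it permutes the minimal peak sets $M_j$. These are finitely many disjoint closed sets, and the orbits of $SO(n)$ are connected. Hence each $M_j$ is invariant.

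Each $M_j$ meets $T^{-1}(0)$, so it contains a well. By the identity in (a), applied to $w_j$, it meets every adjacent well, and hence contains it. Thus $T^{-1}(0)\subseteq M_j$, and Theorem 11(ii) concludes the proof. □

In the scalar case every fiber satisfies (a), which recovers [4, Corollary 7] under the growth condition (2). When $m>n$, as for membranes, the invariance in (d) is equivalent to frame indifference, that is, invariance under $SO(m)$.

For differentiable integrands there is one further criterion, which does not use (9). A *finite laminate* with barycenter $A$ is a measure obtained from $\delta_A$ by finitely many successive two-point rank-one splittings.

**Proposition 13** *Let $f,g$ be differentiable and satisfy (2), with $\partial_{qc}f\subseteq\partial_{qc}g$. Suppose that, for almost every $A$, $Qf(A)=\int f\,d\mu$ for some finite laminate $\mu$ with barycenter $A$. Then $Qg-Qf$ is constant.*

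**Proof** Put $u=Qf$ and $v=Qg$. The equality forces the atoms of $\mu$ to be stable, and $u$ to be affine on the segment of each nontrivial splitting used. At each atom, $Df=Dg$ is a common upper tangent of $u$ and $v$.

Suppose that $u$ and $v$ have a common upper tangent at each end of one of these segments. Along the segment, the convex function $v$ then has the same derivative at both ends, namely the slope of $u$. So $v$ is affine there, and Lemma 1(iii) gives common upper tangents along the whole segment.

By induction there is a common upper tangent at $A$. Thus $Du=Dv$ almost everywhere. □

Apart from Lemma 4, Theorem 5 and the statements about that example, the proofs apply unchanged to the rank-one convex and polyconvex envelopes. For the former, keep only the two-point splittings. For the latter, use all finitely supported probability measures for which the mean of each minor equals its value at the barycenter [9].

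It remains open whether $k\ge2$ can occur for a standard $C^2$ integrand, or for a standard integrand on $2\times2$ matrices.

## References

[1] Acerbi, E. & Fusco, N., An approximation lemma for $W^{1,p}$ functions, in *Material Instabilities in Continuum Mechanics*, Oxford University Press (1988), 1-5.

[2] Ball, J.M. & James, R.D., Incompatible sets of gradients and metastability, *Arch. Ration. Mech. Anal.* **218** (2015), 1363-1416.

[3] Ball, J.M., Kirchheim, B. & Kristensen, J., Regularity of quasiconvex envelopes, *Calc. Var. PDE* **11** (2000), 333-359.

[4] Benoist, J. & Daniilidis, A., Integration of Fenchel subdifferentials of epi-pointed functions, *SIAM J. Optim.* **12** (2002), 575-582.

[5] Benoist, J. & Daniilidis, A., Subdifferential representation of convex functions: refinements and applications, *J. Convex Anal.* **12** (2005), 255-265.

[6] Conti, S., Müller, S. & Ortiz, M., Data-driven problems in elasticity, *Arch. Ration. Mech. Anal.* **229** (2018), 79-123.

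[7] Correa, R., García, Y. & Hantoute, A., Integration formulas via the Fenchel subdifferential of nonconvex functions, *Nonlinear Anal.* **75** (2012), 1188-1201.

[8] Correa, R., Hantoute, A. & Salas, D., Integration of nonconvex epi-pointed functions in locally convex spaces, *J. Convex Anal.* **23** (2016), 511-530.

[9] Dacorogna, B., *Direct Methods in the Calculus of Variations*, 2nd edition, Springer, New York (2008).

[10] Daniilidis, A. & Salas, D., A determination theorem in terms of the metric slope, *Proc. Amer. Math. Soc.* **150** (2022), 4325-4333.

[11] De Pascale, L. & Pegon, P., The quasi-convex Rockafellar theorem, arXiv:2610.20542 (2026).

[12] Fathi, A. & Siconolfi, A., PDE aspects of Aubry-Mather theory for quasiconvex Hamiltonians, *Calc. Var. PDE* **22** (2005), 185-228.

[13] Grabovsky, Y. & Truskinovsky, L., Marginal material stability, *J. Nonlinear Sci.* **23** (2013), 891-969.

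[14] Grabovsky, Y. & Truskinovsky, L., Clapeyron-type theorems in nonlinear elasticity, arXiv:2606.08818 (2026).

[15] Kirchheim, B. & Kristensen, J., On rank one convex functions that are homogeneous of degree one, *Arch. Ration. Mech. Anal.* **221** (2016), 527-558.

[16] Kristensen, J., On the non-locality of quasiconvexity, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **16** (1999), 1-13.

[17] Rockafellar, R.T., On the maximal monotonicity of subdifferential mappings, *Pacific J. Math.* **33** (1970), 209-216.

[18] Zhang, K., A construction of quasiconvex functions with linear growth at infinity, *Ann. Scuola Norm. Sup. Pisa* **19** (1992), 313-326.
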